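\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\hangin}{\par\smallskip\goodbreak\hangindent=.35cm\noindent}
\newcommand{\Loss}{\mathcal{L}}

\title{Proving Utility Propagation with a Single Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The utility of a weight in a neural network is the change in loss caused by deleting it.
The utility propagation theorem of Elsayed and Mahmood (2024) computes the utilities of one layer from those of the next, and its proof passes through four backpropagation identities.
In this paper, we give a proof that uses none of them.
On a given sample, shrinking one incoming weight of a unit has the same effect as rescaling all of its outgoing weights by a common factor.
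The two recursions of the theorem are the linear and quadratic coefficients of this equality.
The argument takes a few lines and needs only Taylor's formula.
It also gives the exact error of the second-order recursion when the off-diagonal terms do not vanish.
\end{abstract}

\section{Challenges of Propagating Utility}

A continual learner has to decide which weights to keep and which to change.
\emph{Utility-based Perturbed Gradient Descent} (Elsayed \& Mahmood 2024) bases this decision on how much the loss would grow if a weight were deleted.
Deleting each weight in turn is expensive, so the method uses a Taylor estimate with a first-order part $f$ and a second-order part $s$.
The \emph{utility propagation theorem}, Theorem 1 of that paper, states that these two parts obey a closed backward recursion, and that their sum is the true utility, when off-diagonal and higher-order terms vanish.
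The theorem also appears in an earlier preprint (Elsayed \& Mahmood 2023).

The published proof, which is the only one we know, leaves the utilities and then returns to them.
It starts with four identities for the first and second derivatives of the loss with respect to activation inputs and weights.
The two second-order identities come from a separate derivation (Elsayed \& Mahmood 2022).
It substitutes all four into the Taylor estimate and then regroups the sums, once for $f$ and once for $s$, until the utilities of the next layer reappear.

We avoid this detour by relating the two layers \emph{before} differentiating.
The relation is an equality between two functions of one real variable, whose Taylor coefficients are already the quantities in the theorem.
Both recursions then follow from one substitution.

\section{Related Works}

\textbf{Measuring Utility.}
Mozer and Smolensky (1988) estimated the relevance of a unit by differentiating the loss with respect to a multiplicative gate, and our shrinking parameter is a gate of this kind.
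LeCun et al.\ (1989) scored weights by a diagonal second-order expansion.
The diagonal can be approximated by the recursion of Becker and LeCun (1989) or by its refinement HesScale (Elsayed \& Mahmood 2022), which is exact at the last layer.

\textbf{Exchanging Incoming and Outgoing Weights.}
Tanaka et al.\ (2020) showed that first-order saliency is conserved at units with homogeneous activations.
Kunin et al.\ (2021) obtained gradient and Hessian identities by differentiating symmetries of the loss, including the rescaling symmetry of such units.
Zhao et al.\ (2023) showed that, on a single input, the outgoing weights can compensate for a change of incoming weights even without homogeneity.
Elsayed and Mahmood (2024, Theorem 2) compare deleting all incoming weights of a unit with deleting all outgoing ones to derive a conservation law.
Our rescaling is a one-unit version of the compensation of Zhao et al., and we differentiate it in the manner of Kunin et al.
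Our contribution is the observation that this proves the propagation theorem.
The proof relies on no result from these works.

\section{Method}

In this section, we fix the notation, express $f$ and $s$ as Taylor coefficients, and prove the theorem.

Consider a network with $L$ layers and one fixed sample with input $\bm h_0$.
Let $\bm a_l\doteq\bm W_l\bm h_{l-1}$, and let $h_{l,i}\doteq\sigma(a_{l,i})$ for $l<L$.
The loss $\Loss$ is a function of $\bm a_L$, and any output softmax is counted as part of it.
We take $\sigma$ and the loss to be twice continuously differentiable near their current arguments.
The \emph{true utility} $U_{l,i,j}$ is the loss with $W_{l,i,j}$ set to zero minus the current loss.

\subsection{Utilities as Taylor Coefficients}

For a weight with index $e=(l,i,j)$, define
\begin{equation}
f_e\doteq-W_e\frac{\partial\Loss}{\partial W_e},
\qquad
s_e\doteq\frac12W_e^2\frac{\partial^2\Loss}{\partial W_e^2}.
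\label{equ:parts}
\end{equation}
To \emph{fade} a set $E$ of weights by $t\in\mathbb R$ is to multiply each of them by $1-t$.
By Taylor's formula, this changes the loss by
\begin{equation}
\Big(\sum_{e\in E}f_e\Big)t+\Big(\sum_{e\in E}s_e+C_E\Big)t^2+o(t^2),
\qquad
C_E\doteq\frac12\sum_{\substack{e,e'\in E\\ e\neq e'}}W_eW_{e'}\frac{\partial^2\Loss}{\partial W_e\,\partial W_{e'}}.
\label{equ:fade}
\end{equation}
For a single weight, the change is $f_et+s_et^2+o(t^2)$.

\subsection{Utility Propagation}

Given a weight $W_{l,i,j}$ with $l<L$, we abbreviate
\[
a\doteq a_{l,i},\qquad h\doteq h_{l,i},\qquad c\doteq W_{l,i,j}h_{l-1,j},\qquad \gamma\doteq c\,\sigma'(a)/h.
\]
We write $v_k\doteq W_{l+1,k,i}$ for the outgoing weights of its unit and $C$ for the value of $C_E$ on this set.
The original recursion divides by $h$, so it concerns units with $h\neq0$ (see Section \ref{section:zero} for the others).

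Elsayed and Mahmood state their two hypotheses in words. In formulas, they are as follows.
\begin{itemize}
\item[(H1)] \emph{Off-diagonal terms vanish below the last layer:} $\gamma^2C=0$ for every weight with $l<L$ and $h\neq0$.
\item[(H2)] \emph{Higher-order derivatives vanish:} as a function of any one weight, the loss is a polynomial of degree at most two on an open interval containing zero and the current value.
\end{itemize}
The quantity $\gamma^2C$ is exactly what their proof discards from $s_{l,i,j}$.
Appendix \ref{appendix:hypotheses} verifies this and shows that the theorem below also covers the other natural readings of their wording.

\begin{theorem}[Elsayed \& Mahmood 2024]
\label{thm:propagation}
Under (H1) and (H2), every weight satisfies $U_{l,i,j}=f_{l,i,j}+s_{l,i,j}$. Moreover, for $l<L$ and $h_{l,i}\neq0$,
\begin{align}
f_{l,i,j}&=\frac{\sigma'(a_{l,i})}{h_{l,i}}\,h_{l-1,j}W_{l,i,j}\sum_k f_{l+1,k,i},
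\label{equ:first}\\
s_{l,i,j}&=\frac12h_{l-1,j}^2W_{l,i,j}^2\sum_k\left(2s_{l+1,k,i}\frac{\sigma'(a_{l,i})^2}{h_{l,i}^2}-\frac{\sigma''(a_{l,i})}{h_{l,i}}f_{l+1,k,i}\right).
\label{equ:second}
\end{align}
\end{theorem}

\begin{proof}
Fading $W_{l,i,j}$ by $t$ turns $h$ into $\sigma(a-ct)$ and leaves the other units of layer $l$ unchanged.
The next layer sees $h$ only through the products $v_kh$.
Hence, we obtain the same loss if we instead fade all the $v_k$ by
\begin{equation}
u=1-\frac{\sigma(a-ct)}{h}=\gamma t-\frac{c^2\sigma''(a)}{2h}\,t^2+o(t^2).
\label{equ:exchange}
\end{equation}
Put $F\doteq\sum_kf_{l+1,k,i}$ and $S\doteq\sum_ks_{l+1,k,i}$. Since $u=O(t)$, applying Eq.\ \ref{equ:fade} to both fadings gives
\[
f_{l,i,j}\,t+s_{l,i,j}\,t^2=Fu+(S+C)u^2+o(t^2).
\]
The coefficients of $t$ and $t^2$ are
\begin{equation}
f_{l,i,j}=\gamma F,
\qquad
s_{l,i,j}=\gamma^2S-\frac{c^2\sigma''(a)}{2h}F+\gamma^2C.
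\label{equ:exact}
\end{equation}
By (H1), these are Eq.\ \ref{equ:first} and Eq.\ \ref{equ:second}.
By (H2), fading any one weight $W_e$ by $t\in[0,1]$ changes the loss by exactly $f_et+s_et^2$, and $t=1$ gives $U_e=f_e+s_e$.
\end{proof}

Thus, starting from Eq.\ \ref{equ:parts} at the last layer, the recursion produces the true utilities layer by layer.

\subsection{Propagation without the Hypotheses}

Neither hypothesis was used to reach Eq.\ \ref{equ:exact}.
The first-order recursion therefore always holds, and one step of the second-order recursion is off by exactly $\gamma^2C$.
The same equation shows that the HesScale estimates always obey the recursion (Appendix \ref{appendix:hesscale}).

The rescaling can also be used without expanding $\sigma$.
Suppose that fading the outgoing weights by any $u$ changes the loss by exactly $Fu+Su^2$.
This is the case in the last hidden layer under the squared error of $\bm a_L$.
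Setting $t=1$ in the first equality of Eq.\ \ref{equ:exchange} then gives
\begin{equation}
U_{l,i,j}=F\tau+S\tau^2,\qquad \tau\doteq1-\sigma(a-c)/h.
\label{equ:finite}
\end{equation}
This formula remains exact when the deletion moves a ReLU across its kink.

\section{Examples}

In this section, we show that none of the three conditions in Theorem \ref{thm:propagation} can be dropped.
Each network has $L=2$ and a single hidden unit.

\subsection{Nonzero Off-diagonal Terms}
\label{section:off-diagonal}
Take the identity activation, the input $1$, the weights $w=v_1=v_2=1$, and the loss $\frac12(a_{2,1}+a_{2,2})^2=\frac12w^2(v_1+v_2)^2$, which satisfies (H2).
Here $F=-4$ and $S=C=\gamma=1$.
The recursion assigns $w$ the utility $-3$, whereas its true utility is $-2$.
The difference is $\gamma^2C$.

\subsection{A Loss That Is Only Locally Quadratic}
Take a ReLU, the input $(1,1)$, incoming weights $(2,-1)$, the outgoing weight $1$, and the loss $\frac12a_{2,1}^2$.
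There is one output, so (H1) holds.
For the first incoming weight, $F=-1$, $S=\frac12$, and $\gamma=2$, so $f+s=0$.
Its true utility is $-\frac12$, as Eq.\ \ref{equ:finite} gives with $\tau=1$.
Hence, it is not enough that the higher derivatives in this weight vanish near its current value.

\subsection{Zero Activations}
\label{section:zero}
Take the identity activation, the input $(1,1)$, incoming weights $(1,-1)$, the outgoing weight $1$, and the loss $\frac12(a_{2,1}-y)^2$.
Then $h=F=S=0$ for every target $y$, but the first incoming weight has $f=y$.
No rule based on the forward pass and the outgoing values of $f$ and $s$ can recover it.
An inactive ReLU with $a<0$ causes no such difficulty: the loss is locally constant in its incoming weights, so their $f$ and $s$ are zero.

\section{Conclusion}

We derived the utility propagation theorem from the fact that an incoming weight affects the loss on one sample only through a common factor on the outgoing weights.
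One Taylor expansion of this factor replaces the backpropagation identities and the two regroupings of the original proof.
The argument uses a single sample, as the theorem does, since different samples generally need different factors.

\section*{References}

\hangin Becker, S., \& LeCun, Y.\ (1989). Improving the convergence of back-propagation learning with second order methods. \emph{Proceedings of the 1988 Connectionist Models Summer School}.

\hangin Elsayed, M., \& Mahmood, A.\ R.\ (2022). HesScale: Scalable computation of Hessian diagonals. \emph{arXiv preprint arXiv:2210.11639}.

\hangin Elsayed, M., \& Mahmood, A.\ R.\ (2023). Utility-based perturbed gradient descent: An optimizer for continual learning. \emph{arXiv preprint arXiv:2302.03281}.

\hangin Elsayed, M., \& Mahmood, A.\ R.\ (2024). Addressing loss of plasticity and catastrophic forgetting in continual learning. \emph{International Conference on Learning Representations}. arXiv:2404.00781.

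\hangin Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D.\ L.\ K., \& Tanaka, H.\ (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. \emph{International Conference on Learning Representations}. arXiv:2012.04728.

\hangin LeCun, Y., Denker, J., \& Solla, S.\ (1989). Optimal brain damage. \emph{Advances in Neural Information Processing Systems}, \emph{2}.

\hangin Mozer, M.\ C., \& Smolensky, P.\ (1988). Skeletonization: A technique for trimming the fat from a network via relevance assessment. \emph{Advances in Neural Information Processing Systems}, \emph{1}.

\hangin Tanaka, H., Kunin, D., Yamins, D.\ L.\ K., \& Ganguli, S.\ (2020). Pruning neural networks without any data by iteratively conserving synaptic flow. \emph{Advances in Neural Information Processing Systems}, \emph{33}. arXiv:2006.05467.

\hangin Zhao, B., Ganev, I., Walters, R., Yu, R., \& Dehmamy, N.\ (2023). Symmetries, flat minima, and the conserved quantities of gradient flow. \emph{International Conference on Learning Representations}. arXiv:2210.17216.

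\appendix

\section{Relationship to the Original Hypotheses}
\label{appendix:hypotheses}

Here, we check that Theorem \ref{thm:propagation} has the full strength of the original statement. Its proof does not depend on this appendix.

Let $\Phi$ be the loss as a function of $\bm a_{l+1}$, with subscripts denoting partial derivatives.
The weight $v_k$ enters only through the term $v_kh$ of $a_{l+1,k}$, so
\begin{equation}
\frac{\partial^2\Loss}{\partial v_k\,\partial v_p}=h^2\Phi_{kp},
\qquad
\gamma^2C=\frac12W_{l,i,j}^2h_{l-1,j}^2\Big[\sigma'(a)^2\sum_{k\neq p}v_kv_p\Phi_{kp}\Big].
\label{equ:dropped}
\end{equation}
The bracket is the sum of off-diagonal terms that Elsayed and Mahmood (2022, 2024) omit from $\partial^2\Loss/\partial a_{l,i}^2$ at each layer $l<L$.
At the last layer they omit nothing.
Thus, their assumption that these terms are zero implies (H1).
Their second assumption implies (H2) whether the higher derivatives are taken in the weights or in the activation inputs, because $a_{l,i}$ is affine in $W_{l,i,j}$.

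One could instead read the first assumption as saying that the Hessian block of each hidden layer is diagonal, with no condition on the output block.
Parts (a) and (b) below cover this reading for the two losses used in their paper.
One could also read the second assumption as including mixed derivatives across layers.
Part (c) covers that reading for every loss.

\begin{proposition}
Let $l<L$ and $h\neq0$. Then $\gamma^2C=0$ in each of the following cases.
\begin{itemize}
\item[(a)] The Hessian of the loss in $\bm a_{l+1}$, or in $\bm W_{l+1}$, is diagonal.
\item[(b)] We have $l=L-1$, (H2) holds, and the loss is the squared error of $\bm a_L$ or the softmax cross-entropy.
\item[(c)] The activation and the loss are three times continuously differentiable near their current arguments, and all third partial derivatives in the weights vanish at the current weights.
\end{itemize}
\end{proposition}

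\begin{proof}
In case (a), every summand of $C$ is zero, by its definition or by Eq.\ \ref{equ:dropped}.

In case (b), the squared error falls under (a).
For the cross-entropy with one class, $C$ is an empty sum.
With two or more classes, the softmax probability $q_k$ is strictly monotone in $v_k$.
Then $\partial^2\Loss/\partial v_k^2=h^2q_k(1-q_k)$ is constant on no open interval, so (H2) excludes this situation.

In case (c), differentiating $h^2\Phi_{kp}$ in $v_m$ gives $h^3\Phi_{kpm}=0$, so all $\Phi_{kpm}$ vanish.
Differentiating it in $W_{l,i,j}$ then gives $2h\,\sigma'(a)h_{l-1,j}\Phi_{kp}=0$.
Hence, either $\gamma=0$ or all $\Phi_{kp}$ vanish.
\end{proof}

The remaining combination allows an arbitrary loss with an unrestricted output block and imposes only (H2) on the higher derivatives.
Under that reading the statement is false: in the example of Section \ref{section:off-diagonal}, the only hidden block is $1\times1$ and hence diagonal.

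\section{Propagation of the Approximated Utilities}
\label{appendix:hesscale}

The algebra in the original proof also shows that the recursion holds, without (H1) or (H2), when the second derivatives in Eq.\ \ref{equ:parts} are replaced by their HesScale estimates.
This too follows from Eq.\ \ref{equ:exact}.

Let $g_k$ and $d_k$ be the first derivative and the estimated second derivative of the loss in $a_{l+1,k}$.
By definition, HesScale computes its estimates for $\bm W_{l+1}$ and $\bm W_l$ as if the Hessian in $\bm a_{l+1}$ were diagonal with entries $d_k$.
These estimates are therefore the exact derivatives for the network cut off at layer $l+1$, with output $\bm z$ and loss
\[
\sum_k\Big(g_k(z_k-a_{l+1,k})+\tfrac12d_k(z_k-a_{l+1,k})^2\Big),
\]
where $g_k$, $d_k$, and $a_{l+1,k}$ are held at their current values.
This loss has $C=0$, so Eq.\ \ref{equ:exact} gives Eq.\ \ref{equ:first} and Eq.\ \ref{equ:second} for the estimates.

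\end{document}
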